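# A One-Quarter Law for the Local Empirical Variance in Deep Networks with Gaussian Weights and Monotone Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deep He-initialized ReLU networks of bounded width, the empirical variance vanishes although the theoretical variance is constant. It has been asked whether another activation function can prevent this. We study the question for all monotone activations at once, in fully connected networks of width $w$ with centered i.i.d. Gaussian weights and arbitrary independent biases. Our object is the *local* empirical variance, that is, the principal variances of the image of an infinitesimal cluster of inputs. If the second moment of the activations stays bounded, all but $w/4+2\sqrt w+12$ of these variances vanish exponentially with depth. For entrywise activations, $k$-dimensional volumes also vanish exponentially once $k$ exceeds $\theta w+O(\log w)$, where $\theta\approx0.4401$. The constants $1/4$ and $\theta$ are optimal. They are approached by staircase activations with uniform biases. At every large fixed width, these activations also keep the kurtosis bounded and keep the total empirical variance from vanishing or exploding.

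**Keywords:** vanishing gradient · empirical variance · monotone activation · Lyapunov exponents.

## 1 Introduction

Random initializations are usually designed to keep the theoretical variance constant over the layers [10,15]. [11] pointed out that this says little about the variance that one sampled network produces on a data set. They showed that the kurtosis of He-initialized leaky ReLU networks of bounded width explodes, and argued that the empirical variance vanishes. They hypothesized that every fully random initialization has a vanishing or exploding empirical variance. They left open whether a different activation function could help.

This is a question about all activations together. An activation may be tuned to the width and the depth, change from layer to layer, and have arbitrarily steep parts. Here, we determine how much the best monotone activation can achieve when the layers are fully connected and the weights are centered i.i.d. Gaussians.

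Let $s_k$ be the $k$th largest singular value of the input-output Jacobian of a network of width $w$ and depth $d$. Then $s_k^2$ is the gain in the $k$th principal variance of a small round cluster of inputs. For $k$ proportional to $w$, our main theorem gives
$$
\mathbb E\left[s_k\,\frac{|\text{input}|}{|\text{output}|}\right]\le 2\sqrt w\left(\frac{w}{4k}\,\bigl(1+O(w^{-1/2})\bigr)\right)^{d/2}.
$$
The bound holds at every depth. It does not involve the activation, the biases or the variance of the weights. So either the output explodes, or the local empirical variance vanishes exponentially in about three quarters of all directions. We call this the one-quarter law. For entrywise activations we prove a second law for volumes, with threshold $0.4401\ldots$ in place of $1/4$.

We then construct networks, with monotone activations and uniform biases, that approach both thresholds. In them the kurtosis stays bounded and the total empirical variance survives at all depths. A change of activation can therefore remove the problem as [11] posed it, but locally only in about a quarter of the directions.

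Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the two laws, and Section 5 translates them into statements about data. Section 6 shows that they are sharp and examines their assumptions. Section 7 discusses what remains open.

## 2 Related work

For ReLU-type activations, finite-width networks are well understood. [13] analyzed the norms of gradients, and [14] bounded the expected distortion of lengths and volumes. [17] proved limit theorems for the logarithm of the activation norm and proposed a scaling that removes its drift. [12] computed the Lyapunov exponents of Gaussian products with independent gates. These results rely on the homogeneity of the activation or on independent gates.

For other activations, most results concern large widths and a given activation. [22] found a chaotic phase in which inputs do not collapse, and [3] studied how its boundary moves at finite width. [6,4,24] studied Lyapunov spectra of random recurrent networks. The closest result that covers general activations is due to [20]. They showed at infinite width that Gaussian weights never give dynamical isometry, because the spread of the Jacobian spectrum grows with depth. We determine how many singular values must vanish and at what rate, with bounds that hold at finite width. We know of no earlier sharp bound of this kind over all monotone activations.

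The fraction $1/4$ has appeared in a different model. For isotropic Brownian flows of gradient type in dimension $w$, the $k$th Lyapunov exponent is proportional to $w-4k$ [18,2]. Those flows are spatially homogeneous and move in infinitesimal steps, whereas our layers have neither property.

Our proofs use Gaussian integration by parts [23] and the Gram–Schmidt description of Lyapunov exponents [19]. Lemma 2 bounds the error of the randomized range finder [16], whose asymptotic value is described in [5]. Its constant $1/4$ is that of Stechkin's inequality for sparse approximation, in the sharp form given in [7]. The random phases in Section 6.1 are a device from models of fluid mixing [21]. Proposition 2 adapts the invariant-measure arguments of [9,1].

## 3 Preliminaries

For an input $\mathbf x\in\mathbb R^{w_0}$, a depth $d$ and widths $w_1,\dots,w_d$, define
$$
\mathbf z^{(0)}=\mathbf x,\qquad \mathbf y^{(l)}=\mathbf W^{(l)}\mathbf z^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf z^{(l)}=\phi^{(l)}(\mathbf y^{(l)}).
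$$
A prime denotes the Jacobian of a map, set to zero where it does not exist.

**Definition 1 (Monotone activation).** *A monotone activation is a locally Lipschitz map $\phi:\mathbb R^w\to\mathbb R^w$ whose Jacobian is symmetric and positive semidefinite almost everywhere. It is entrywise if it applies a non-decreasing function to each coordinate.*

Entrywise examples are ReLU, leaky ReLU with a nonnegative slope, tanh, sigmoid, ELU and softplus. Softmax is an example that is not entrywise.

**Definition 2 (Gaussian network).** *The past at layer $l$ consists of the weights of the earlier layers, and of the activations, biases and scales $\sigma_1,\dots,\sigma_l>0$ up to and including layer $l$. A network is Gaussian if all its activations are monotone and, given the past, the entries of $\mathbf W^{(l)}$ are i.i.d. $\mathcal N(0,\sigma_l^2)$.*

The activation, bias and scale of a layer may thus be chosen after the earlier layers have been drawn. Put
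$$
\mathbf L^{(l)}=(\phi^{(l)})'(\mathbf y^{(l)})\,\mathbf W^{(l)},\qquad \mathbf J^{(l)}=\mathbf L^{(l)}\cdots\mathbf L^{(1)},\qquad \mathbf J^{(0)}=\mathbf I .
$$

**Proposition 1.** *In a Gaussian network with a fixed input $\mathbf x\ne0$, almost surely $\mathbf J^{(l)}$ is the derivative of $\mathbf z^{(l)}$ at $\mathbf x$, and $\mathbf z^{(l)}=0$ implies $\mathbf J^{(l)}=0$.*

*Proof.* If $\mathbf z^{(l-1)}\neq0$, then $\mathbf y^{(l)}$ has a density given the past. A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. So the chain rule applies up to the first layer with $\mathbf z^{(l)}=0$, where it gives derivative zero. The later layers are locally Lipschitz, so the derivative stays zero. ∎

We use the convention $0/0=0$. We write $s_1\ge s_2\ge\dots$ for singular values, padded with zeros. We write $\operatorname{vol}(\mathbf A)=\det(\mathbf A^T\mathbf A)^{1/2}$ for the volume spanned by the columns of $\mathbf A$.

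Consider a data set $\mathbf x+\epsilon\boldsymbol\xi_1,\dots,\mathbf x+\epsilon\boldsymbol\xi_N$, where the $\boldsymbol\xi_i$ have empirical covariance $\boldsymbol\Sigma$. As $\epsilon\to0$, the empirical covariance of the outputs, divided by $\epsilon^2$, tends to $\mathbf J^{(d)}\boldsymbol\Sigma\,\mathbf J^{(d)T}$. We call its eigenvalues the *local empirical variances*. The $k$th of them is at most $s_k(\mathbf J^{(d)})^2\|\boldsymbol\Sigma\|$, with equality for $\boldsymbol\Sigma=\mathbf I$.

Both main proofs use the following description of one layer. Condition on the past and suppose that $\mathbf z=\mathbf z^{(l-1)}\ne0$. Put
$$
\tilde{\mathbf W}=\mathbf W^{(l)}/\sigma_l,\qquad \mathbf g=\tilde{\mathbf W}\mathbf z/|\mathbf z|,\qquad f(\mathbf g)=\phi^{(l)}(\sigma_l|\mathbf z|\,\mathbf g+\mathbf b^{(l)}).
$$
Then $\mathbf g$ is standard Gaussian, $f$ is a monotone activation, and $\mathbf z^{(l)}=f(\mathbf g)$. Define
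$$
\mathbf D=\frac{f'(\mathbf g)}{|f(\mathbf g)|},\qquad \mathbf e=\frac{f(\mathbf g)}{|f(\mathbf g)|},\qquad S=\operatorname{tr}\mathbf D-\mathbf e^T\mathbf D\mathbf e. \tag{1}
$$
By the chain rule,
$$
\frac{|\mathbf z^{(l-1)}|}{|\mathbf z^{(l)}|}\,\mathbf L^{(l)}=\mathbf D\tilde{\mathbf W}. \tag{2}
$$

## 4 Theory

We first bound the singular values (Theorem 1) and then the volumes (Theorem 2). Theorem 1 rests on two lemmas. Lemma 1 says that a monotone activation has a limited total slope relative to the size of its output. Lemma 2 says how far a given total slope can stretch one direction beyond a given number of others.

**Lemma 1.** *Let $f$ be a monotone activation on $\mathbb R^w$, let $\mathbf g$ be standard Gaussian, and let $S$ be as in (1). For $0\le\epsilon\le1$,*
$$
\mathbb E\Bigl[S\sqrt{1+\epsilon|\mathbf g|^2}\Bigr]\le\sqrt{w(1+\epsilon w)} .
$$

*Proof.* For $\eta>0$, the vector field $X=f/\sqrt{|f|^2+\eta}$ is locally Lipschitz and satisfies $|X|\le1$. Almost everywhere,
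$$
\operatorname{div}X=\frac{\operatorname{tr}f'-X^Tf'X}{\sqrt{|f|^2+\eta}}\ge0,
$$
and this tends to $S$ as $\eta\to0$. Since $X$ is bounded and its divergence is nonnegative, Gaussian integration by parts is justified by a smooth cutoff. For $0\le t\le1/2$ it gives
$$
\mathbb E[(1+t|\mathbf g|^2)\operatorname{div}X]=\mathbb E[(1-2t+t|\mathbf g|^2)\langle\mathbf g,X\rangle]\le(1+t(w-1))\,\mathbb E|\mathbf g|,
$$
where we used $\mathbb E|\mathbf g|^3=(w+1)\mathbb E|\mathbf g|$. By Fatou's lemma, $\mathbb E[(1+t|\mathbf g|^2)S]\le(1+tw)\sqrt w$.

Now take $t=\epsilon/(2+\epsilon w)$. The claim follows from
$$
\sqrt{1+\epsilon|\mathbf g|^2}\le\frac{2+\epsilon w+\epsilon|\mathbf g|^2}{2\sqrt{1+\epsilon w}}=\frac{2+\epsilon w}{2\sqrt{1+\epsilon w}}\,(1+t|\mathbf g|^2). \qquad∎
$$

**Lemma 2.** *Let $\mathbf D$ be a fixed positive semidefinite $w\times w$ matrix, $\mathbf e$ a unit vector, and $S=\operatorname{tr}\mathbf D-\mathbf e^T\mathbf D\mathbf e$. Let $n\ge1$ and let $\mathbf G$ be a standard Gaussian $w\times(n+10)$ matrix. Then*
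$$
\mathbb E\operatorname{dist}^2(\mathbf D\mathbf v,\operatorname{range}\mathbf D\mathbf G)=\mathbf v^T\mathbf C\mathbf v\quad\text{for all }\mathbf v,
$$
*where $\mathbf C$ is positive semidefinite, $\operatorname{tr}\mathbf C\le S^2/(4n)$ and $\|\mathbf C\|\le S^2/(4n^2)$.*

*Proof.* By rotation invariance we may take $\mathbf D=\operatorname{diag}(D_i)$. The numbers $\pi_i=e_i^2$ sum to one, and $S=\sum_i(1-\pi_i)D_i$.

Let $\mathbf G$ have any number $j\ge3$ of columns, and call its rows $\mathbf a_i\in\mathbb R^j$. The squared distance is
$$
\min_{\mathbf u\in\mathbb R^j}\ \sum_iD_i^2\,(v_i-\langle\mathbf a_i,\mathbf u\rangle)^2. \tag{3}
$$
This is a quadratic form in $\mathbf v$. Let $\mathbf C_j$ be the matrix of its expectation. It is diagonal, because the sign of each $\mathbf a_i$ can be flipped without changing the distribution. Its trace $t_j$ is the expectation of (3) for an independent standard Gaussian $\mathbf v$, and is non-increasing in $j$.

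*A recursion for $t_j$.* Put
$$
\eta_i=\min\Bigl\{\sum_{h\ne i}D_h^2\langle\mathbf a_h,\mathbf u\rangle^2:\ \langle\mathbf a_i,\mathbf u\rangle=1\Bigr\}.
$$
Condition on $\mathbf a_i$ and rotate it to the first axis of $\mathbb R^j$. Then $|\mathbf a_i|^2\eta_i$ is distributed as the squared distance from one column of $\mathbf D\mathbf G$ to the span of the other $j-1$, with row $i$ deleted. Deleting a row can only reduce this distance. Since $\mathbb E|\mathbf a_i|^{-2}=1/(j-2)$,
$$
\mathbb E\eta_i\le p_j:=\frac{t_{j-1}}{j-2}\qquad(j\ge4).
$$
When $\mathbf v$ is the $i$th coordinate vector, (3) equals
$$
\min_{\tau\in\mathbb R}\bigl(D_i^2(1-\tau)^2+\tau^2\eta_i\bigr)=\frac{D_i^2\eta_i}{D_i^2+\eta_i}\le\min\bigl(\eta_i,\tfrac12D_i\sqrt{\eta_i}\bigr).
$$
By Jensen's inequality, the $i$th diagonal entry of $\mathbf C_j$ is at most both $p_j$ and $\frac12D_i\sqrt{p_j}$. We average these two bounds with weights $\pi_i$ and $1-\pi_i$ and sum over $i$. This gives
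$$
\|\mathbf C_j\|\le p_j,\qquad t_j\le p_j+\tfrac12S\sqrt{p_j}. \tag{4}
$$

*A starting value.* Let $i_*$ maximize $\pi_i$. The other indices have $\pi_i\le1/2$, so $\sum_{i\ne i_*}D_i\le2S$. For $j=3$ and Gaussian $\mathbf v$, choose $\mathbf u=v_{i_*}\mathbf a_{i_*}/|\mathbf a_{i_*}|^2$ in (3). The term $i_*$ vanishes and $\mathbb E|\mathbf u|^2=1$. Hence
$$
t_3\le2\sum_{i\ne i_*}D_i^2\le8S^2 .
$$
This settles the case $S=0$. Otherwise, rescale $\mathbf D$ so that $S=2$.

*Solving the recursion.* By (4), $t_3,\dots,t_8$ are at most $32,20,10,5,2,1$, respectively. We claim that $t_{n+9}\le1/n$ for all $n\ge1$. For $n=1$ this follows from $t_{10}\le t_8$. For $n\ge2$, induction gives
$$
p_{n+9}\le\frac1{(n-1)(n+7)}\le\frac1{(n+1)^2},\qquad t_{n+9}\le\frac1{(n+1)^2}+\frac1{n+1}\le\frac1n .
$$
Therefore $t_{n+10}\le1/n$ and $p_{n+10}\le1/n^2$, which is the assertion for $S=2$. ∎

The matrices $\mathbf D$ and $\tilde{\mathbf W}$ in (2) are dependent, but only through the single direction $\mathbf z$. We dilute this dependence by following $m$ tangent vectors at once.

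**Theorem 1.** *Consider a Gaussian network and an input $\mathbf x\neq0$. Let $n,m\ge1$ be integers and $k=n+m+11$. For every depth $d$,*
$$
\mathbb E\left[s_k(\mathbf J^{(d)})\,\frac{|\mathbf x|}{|\mathbf z^{(d)}|}\right]\le2\sqrt{w_0}\,\prod_{l=1}^d\gamma_l,\qquad \gamma_l^2=\frac{w_l}{4n}\Bigl(1+\frac{w_l}{nm}\Bigr).
$$

*Proof.* We may assume that $w_0,\dots,w_d\ge k$, since otherwise $s_k=0$. Fix a subspace $E_0\subset\mathbb R^{w_0}$ of dimension $n+11$. Let $E_l$ be $\mathbf L^{(l)}E_{l-1}$, completed to dimension $n+11$ by a fixed rule if its dimension has dropped. Let $\mathbf P^{(l)}$ be the orthogonal projection onto $E_l^\perp$.

Let $\boldsymbol\Xi$ be a standard Gaussian $w_0\times m$ matrix, independent of the network. Put
$$
M_l=\frac{\operatorname{vol}(\mathbf P^{(l)}\mathbf J^{(l)}\boldsymbol\Xi)^{1/m}}{|\mathbf z^{(l)}|}.
$$
We show that
$$
\mathbb E[M_l\mid\text{past},\boldsymbol\Xi]\le\gamma_lM_{l-1}. \tag{5}
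$$

Because $\mathbf L^{(l)}E_{l-1}\subset E_l$, we have $\mathbf P^{(l)}\mathbf L^{(l)}=\mathbf P^{(l)}\mathbf L^{(l)}\mathbf P^{(l-1)}$. So $M_{l-1}=0$ implies $M_l=0$. Otherwise $\mathbf z=\mathbf z^{(l-1)}\neq0$, and the columns of $\mathbf P^{(l-1)}\mathbf J^{(l-1)}\boldsymbol\Xi$ span an $m$-dimensional subspace of $E_{l-1}^\perp$. Choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_m$ of this subspace with $\mathbf u_2,\dots,\mathbf u_m\perp\mathbf z$.

Choose also $n+10$ orthonormal vectors in $E_{l-1}\cap\mathbf z^\perp$, and let $\mathbf G$ be the matrix of their images under $\tilde{\mathbf W}$. These vectors are orthogonal to $\mathbf z$ and to all $\mathbf u_i$. Hence $\mathbf G$ is standard Gaussian and independent of $(\mathbf g,\tilde{\mathbf W}\mathbf u_1,\dots,\tilde{\mathbf W}\mathbf u_m)$. Moreover, $\operatorname{range}\mathbf D\mathbf G\subset E_l$. By (2), Hadamard's inequality and the AM–GM inequality,
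$$
\Bigl(\frac{M_l}{M_{l-1}}\Bigr)^2\le\frac1m\sum_{i=1}^m\operatorname{dist}^2(\mathbf D\tilde{\mathbf W}\mathbf u_i,\operatorname{range}\mathbf D\mathbf G).
$$

Now condition on $\mathbf g$, which determines $\mathbf D$ and $S$. For $i\ge2$, the vector $\tilde{\mathbf W}\mathbf u_i$ is still standard Gaussian. Also $\tilde{\mathbf W}\mathbf u_1=\rho\mathbf g+\sqrt{1-\rho^2}\,\tilde{\mathbf g}$, where $\rho=\langle\mathbf u_1,\mathbf z\rangle/|\mathbf z|$ and $\tilde{\mathbf g}$ is an independent standard Gaussian vector. By Lemma 2, the conditional expectation of the right side is at most
$$
\operatorname{tr}\mathbf C+\frac{\|\mathbf C\|\,|\mathbf g|^2}{m}\le\frac{S^2}{4n}\Bigl(1+\frac{|\mathbf g|^2}{nm}\Bigr).
$$
Jensen's inequality and Lemma 1 with $\epsilon=1/(nm)$ give (5).

Hadamard's inequality and the AM–GM inequality also give $\mathbb EM_0\le\sqrt{w_0}/|\mathbf x|$. It remains to compare $M_d$ with $s_k$. The matrix $\mathbf P^{(d)}\mathbf J^{(d)}$ differs from $\mathbf J^{(d)}$ by a matrix of rank at most $n+11$, so
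$$
s_m(\mathbf P^{(d)}\mathbf J^{(d)})\ge s_k(\mathbf J^{(d)}).
$$
Let $\mathbf V$ consist of the first $m$ right singular vectors of $\mathbf P^{(d)}\mathbf J^{(d)}$. Then
$$
\operatorname{vol}(\mathbf P^{(d)}\mathbf J^{(d)}\boldsymbol\Xi)\ge s_k(\mathbf J^{(d)})^m\,|\det(\mathbf V^T\boldsymbol\Xi)|.
$$
Given the network, $\mathbf V^T\boldsymbol\Xi$ is a standard Gaussian $m\times m$ matrix. Its absolute determinant is a product of independent variables $\chi_1,\dots,\chi_m$. Thus $\mathbb E|\det(\mathbf V^T\boldsymbol\Xi)|^{1/m}\ge\exp(\mathbb E\log\chi_1)>1/2$. We conclude that $\mathbb E[s_k(\mathbf J^{(d)})/|\mathbf z^{(d)}|]\le2\,\mathbb EM_d$, and iterating (5) completes the proof. ∎

A volume can survive when some of its directions shrink, provided that others expand. To bound it we must also control the slope in the direction $\mathbf e$, which $S$ omits. That slope has no universal bound, but the next lemma bounds its product with any other slope. From here on, $C$ denotes absolute constants.

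**Lemma 3.** *If $f$ is an entrywise monotone activation and $\mathbf D=\operatorname{diag}(D_i)$ is as in (1), then for $i\ne j$,*
$$
\mathbb E\bigl[(w+|\mathbf g|^2)^{1/4}\sqrt{D_iD_j}\bigr]\le Cw^{1/4}.
$$

*Proof.* Write $f_i$ for $f_i(g_i)$. Almost surely, $f_i=0$ implies $D_i=0$. So we may restrict to $f_if_j\ne0$, where
$$
2\sqrt{D_iD_j}\le D_i|f_j/f_i|^{1/2}+D_j|f_i/f_j|^{1/2}.
$$
By symmetry it suffices to treat the first term. Fix all coordinates except $g_i$ and put $h(g_i)=f_i/|f_j|$. The term is at most $h'/\sqrt{|h|(1+h^2)}$. Because $h$ is non-decreasing, the Lebesgue integral of this function over $g_i$ is at most
$$
\int_{\mathbb R}\frac{du}{\sqrt{|u|(1+u^2)}}<\infty .
$$
The Gaussian density of $g_i$ times $(w+|\mathbf g|^2)^{1/4}$ is at most $C(w+\sum_{r\ne i}g_r^2)^{1/4}$. Taking the expectation over the remaining coordinates proves the claim. ∎

Let $q\approx0.7968$ be the positive root of $1-q=e^{-2q}$, and put
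$$
\theta=e\,q(1-q)\approx0.4401 .
$$
The function $\log(1+u^2)/u$ tends to zero at $0$ and at $\infty$. Its only positive critical point is at $u^2=q/(1-q)$. Hence
$$
\log(1+u^2)\le\beta u\quad(u\ge0),\qquad \beta=2\sqrt{q(1-q)},\qquad\theta=e\beta^2/4. \tag{6}
$$

**Theorem 2.** *Consider a Gaussian network with entrywise activations and an input $\mathbf x\ne0$. Let $k\ge3$ and let $\mathbf U$ be a fixed $w_0\times k$ matrix with orthonormal columns. For every depth $d$,*
$$
\mathbb E\left[\operatorname{vol}(\mathbf J^{(d)}\mathbf U)^{1/k}\,\frac{|\mathbf x|}{|\mathbf z^{(d)}|}\right]\le\prod_{l=1}^d\Gamma_l,\qquad\Gamma_l=(Cw_l^6)^{1/k}\sqrt{\frac{\theta w_l}{k}} .
$$

*Proof.* Condition on the past at layer $l$. We may assume that $w=w_l\ge k$ and that $\mathbf J^{(l-1)}\mathbf U$ has rank $k$, since otherwise the volume is zero. Choose an orthonormal basis of its range whose last $k-1$ vectors are orthogonal to $\mathbf z^{(l-1)}$. Let $\mathbf V$ be the image of this basis under $\tilde{\mathbf W}$. By (2), it suffices to show that $\mathbb E\operatorname{vol}(\mathbf D\mathbf V)^{1/k}\le\Gamma_l$.

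The last $k-1$ columns of $\mathbf V$ are standard Gaussian and independent of $\mathbf g$ and of the first column $\mathbf v$. Averaged over them, each squared $k\times k$ minor of $\mathbf V$ is at most $(k-1)!\,|\mathbf v|^2$. Also $\mathbb E[|\mathbf v|^2\mid\mathbf g]\le w+|\mathbf g|^2$. Let $\mathsf e_k$ denote the $k$th elementary symmetric polynomial. The Cauchy–Binet formula gives
$$
\mathbb E[\operatorname{vol}(\mathbf D\mathbf V)^2\mid\mathbf g]\le(k-1)!\,(w+|\mathbf g|^2)\,\mathsf e_k(D_1^2,\dots,D_w^2).
$$

Put $n=k-2$. Let $\pi_i$ and $i_*$ be as in the proof of Lemma 2, and put $\tilde D_i=(1-\pi_i)D_i$, so that $\sum_i\tilde D_i=S$. For $i\ne i_*$ we have $\pi_i\le1/2$ and hence $D_i\le4^{\pi_i}\tilde D_i$. Every $k$-element set splits into a pair and an $n$-element set that avoids $i_*$. Therefore
$$
\mathsf e_k(D^2)\le16\,\mathsf e_2(D^2)\,\mathsf e_n(\tilde D^2).
$$
By (6), for every $u>0$,
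$$
\mathsf e_n(\tilde D^2)\le u^{-2n}\prod_i(1+u^2\tilde D_i^2)\le u^{-2n}e^{\beta uS}.
$$
The infimum over $u$ is $(e\beta S/(2n))^{2n}$. Since $(k-1)!\le ew^2(n/e)^n$, we obtain
$$
\mathbb E[\operatorname{vol}(\mathbf D\mathbf V)^2\mid\mathbf g]\le Z^4\Bigl(\frac{\theta S^2}{n}\Bigr)^n,\qquad Z=C\sqrt w\,(w+|\mathbf g|^2)^{1/4}\sum_{i<j}\sqrt{D_iD_j}.
$$

Lemma 3 gives $\mathbb EZ\le Cw^3$, and Lemma 1 gives $\mathbb ES\le\sqrt w$. By Jensen's and Hölder's inequalities,
$$
\mathbb E\operatorname{vol}(\mathbf D\mathbf V)^{1/k}\le\mathbb E\Bigl[Z^{2/k}\bigl(S\sqrt{\theta/n}\bigr)^{n/k}\Bigr]\le(Cw^3)^{2/k}\Bigl(\frac{\theta w}{n}\Bigr)^{n/(2k)}.
$$
Finally, $(k/n)^{n/2}\le e$ and $k\le w$ imply $(\theta w/n)^{n/2}\le(e/\theta)(\theta w/k)^{k/2}$. ∎

## 5 Vanishing empirical variance

We now take constant width $w$ and assume that $\mathbb E|\mathbf z^{(d)}|^2$ is bounded in $d$. If the weights have a fixed variance, this holds whenever the theoretical variance of the pre-activations stays bounded.

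**Corollary 1 (One-quarter law).** *Under this assumption, consider a Gaussian network, an input $\mathbf x\ne0$, and an integer*
$$
k\ge\frac w4+2\sqrt w+12 .
$$
*There is $\gamma<1$, depending only on $k$ and $w$, such that $\limsup_d s_k(\mathbf J^{(d)})^{1/d}\le\gamma$ almost surely. Hence the $k$th local empirical variance vanishes exponentially. If $w\to\infty$ and $k/w\to t$, one can take $\gamma^2\to1/(4t)$.*

*Proof.* Take $m=\lceil\sqrt w\rceil$ and $n=k-m-11\ge w/4+\sqrt w$ in Theorem 1. The number $a=w/(4n)$ satisfies $a(1+4/\sqrt w)\le1$, so $\gamma^2=a(1+4a/m)<1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $s_k/|\mathbf z^{(d)}|\le d^2\gamma^d$ and $|\mathbf z^{(d)}|\le d^2$ for all large $d$. ∎

Backpropagation multiplies by $\mathbf J^{(d)T}$, so gradients vanish in equally many directions. Without the moment assumption, the same proof shows that $s_k$ can stay away from zero only if the output grows exponentially. This is a local form of the alternative between vanishing and explosion that [11] proposed.

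Theorem 2 has a consequence for data that are not confined to a small cluster. Since $k\log(k/(\theta w))\ge k-\theta w$, its rate $\Gamma$ is below one as soon as $k>\theta w+2\log(Cw^6)$.

**Corollary 2.** *Consider a Gaussian network of width $w$ with entrywise activations, and let $k\geq 3$ be such that $\Gamma<1$. Let the data have a distribution $\mu$ on a $k$-dimensional $C^1$ submanifold $\mathcal M$ of finite volume that avoids the origin. Assume that $\mathbb E|\mathbf z^{(d)}|\le K|\mathbf x|$ for all $d$ and all $\mathbf x\in\mathcal M$. Then, apart from a fraction of the data with expectation at most $\sqrt K\,\Gamma^{d/4}$, the network maps the data into a set of $k$-dimensional volume at most $\Gamma^{kd/2}$ times that of $\mathcal M$.*

*Proof.* Let $v(\mathbf x)^k$ be the factor by which $\mathbf J^{(d)}$ multiplies volumes in the tangent space at $\mathbf x$. Theorem 2 and the Cauchy–Schwarz inequality give $\mathbb E\sqrt{v(\mathbf x)}\le\sqrt K\,\Gamma^{d/2}$. Discard the points at which $v>\Gamma^{d/2}$ or $\mathbf J^{(d)}$ is not the derivative. Their expected $\mu$-measure is at most $\sqrt K\,\Gamma^{d/4}$, by Markov's inequality, Proposition 1 and Fubini's theorem. The area formula [8] bounds the volume of the image of the remaining points by the integral of $v^k$ over them. ∎

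## 6 Examples

We test the results on networks that can be solved exactly, and report no numerical experiments.

### 6.1 Staircase activations approach both bounds

Fix $p,\delta,\sigma\in(0,1)$ and define $A>1$ by $pA+(1-p)\delta=1$. Let $\phi$ be continuous and piecewise linear with $\phi(0)=0$. For every integer $j$, give it slope $A$ on $(j,j+p)$ and slope $\delta$ on $(j+p,j+1)$. Then $\phi$ is increasing, and $\phi(u)-u$ is $1$-periodic and bounded by one in absolute value.

The *staircase network* has all widths equal to $w$ and applies $\phi$ entrywise. Its weights are $\mathcal N(0,\sigma^2/w)$ and its biases are uniform on $[-\frac12,\frac12]$, all independent.

**Theorem 3.** *Suppose that $\sigma^2A^2p>1$, and let $0<t<p$ and $\eta>0$. For every sufficiently large $w$, the staircase network has the following properties.*

1. *For every input, $\sup_d\mathbb E|\mathbf z^{(d)}|^4<\infty$. The theoretical variance of each pre-activation stays between two positive constants, and its kurtosis stays bounded.*
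2. *For every input, $d^{-1}\log s_k(\mathbf J^{(d)})$ converges almost surely to a constant $\lambda_k$. The volume of the image of any fixed orthonormal $k$-frame grows at the exponential rate $\lambda_1+\dots+\lambda_k$. For $k\le tw$,*
$$
\lambda_k\ge\tfrac12\log\bigl(\sigma^2A^2(p-k/w)\bigr)-\eta .
$$
3. *Take any finite data set with at least two distinct points, and let $V_d$ be the trace of the empirical covariance of its outputs $\mathbf z^{(d)}$. Then $\sup_d\mathbb E[V_d+1/V_d]<\infty$.*

*Proof.* 1. We have $|\mathbf z^{(l)}|\le|\mathbf W^{(l)}\mathbf z^{(l-1)}|+2\sqrt w$ and $\mathbb E|\mathbf W^{(l)}\mathbf z|^4=\sigma^4(1+2/w)|\mathbf z|^4$. For large $w$ the factor $\sigma^4(1+2/w)$ is below one, so Minkowski's inequality bounds the fourth moments. Each pre-activation has mean zero, variance at least $1/12$, and a bounded fourth moment.

2. Given all weights and the earlier biases, $\mathbf y^{(l)}$ is uniform modulo $\mathbb Z^w$. So the slopes of all neurons are i.i.d. and independent of the weights. Each equals $A$ with probability $p$ and $\delta$ otherwise. Consequently the matrices $\mathbf L^{(l)}$ are i.i.d., and their distribution is invariant under right multiplication by orthogonal matrices.

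Let $R_k$ be the distance from the $k$th column of $\mathbf L^{(1)}$ to the span of the preceding columns, and put $\lambda_k=\mathbb E\log R_k$. This is finite because the slopes lie in $[\delta,A]$. By the invariance, the log-volume of the image of a fixed $k$-frame is a sum of i.i.d. variables with mean $\lambda_1+\dots+\lambda_k$. The product $s_1\cdots s_k$ is within a factor depending only on $w$ of the largest such volume over coordinate frames. The law of large numbers gives both limits.

Let $N$ be the number of slopes equal to $A$ in the first layer, and condition on the slopes. Keeping only those $N$ rows shows that $R_k^2$ stochastically dominates $(\sigma^2A^2/w)\chi^2_{N-k+1}$ when $N\ge k$. In all cases it dominates $(\sigma^2\delta^2/w)\chi^2_{w-k+1}$. Since $N/w\to p$ in probability, the lower bound on $\lambda_k$ follows, uniformly in $k\le tw$.

3. Part 1 bounds $\mathbb EV_d$. Let $r_l$ be the distance between the images of two distinct data points at layer $l$. Since $V_d$ is at least a fixed multiple of $r_d^2$, it suffices to bound $\mathbb Er_d^{-2}$.

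Given $r_{l-1}=r$, the two pre-activations differ by $\sigma r\mathbf g/\sqrt w$, where $\mathbf g$ is standard Gaussian. Hence
$$
\frac{r_l^2}{r^2}=\frac{\sigma^2}{w}\sum_i\bar D_i^2g_i^2,
$$
where $\bar D_i\in[\delta,A]$ is the mean slope between the two pre-activations of neuron $i$. The first pre-activation vector is uniform modulo $\mathbb Z^w$, independently of $\mathbf g$ and the earlier layers. So the conditional expectation of $r^2/r_l^2$ is a function $\psi(r)$ of $r$ alone.

The variable $r^2/r_l^2$ is at most $w/(\sigma^2\delta^2|\mathbf g|^2)$, whose second moment is bounded uniformly in $w\ge5$. Thus $\psi$ is bounded. By dominated convergence,
$$
\lim_{r\to0}\psi(r)=\mathbb E\,\frac{w}{\sigma^2\sum_iD_i^2g_i^2},
$$
where the $D_i$ are i.i.d. slopes independent of $\mathbf g$. As $w\to\infty$, this tends to $1/(\sigma^2\mathbb ED_1^2)\le1/(\sigma^2A^2p)<1$. For large $w$ there are therefore $\rho<1$ and $r_*>0$ with $\psi\le\rho$ on $(0,r_*]$. It follows that
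$$
\mathbb Er_l^{-2}\le\rho\,\mathbb Er_{l-1}^{-2}+r_*^{-2}\sup\psi ,
$$
which bounds $\mathbb Er_d^{-2}$. ∎

To see that Theorems 1 and 2 are sharp, take $\delta$ close to $0$ and $\sigma$ close to $1$, so that $\sigma A$ is close to $1/p$. Let $k=\lfloor tw\rfloor$ with $w$ large.

For $t<1/2$, choose $p=2t$. The lower bound for $\lambda_k$ approaches $\frac12\log\frac1{4t}$. This is the rate in Theorem 1, and it is positive for every $t<1/4$.

For $t<q$, choose $p=t/q$. The lower bound for $(\lambda_1+\dots+\lambda_k)/k$ approaches
$$
\frac1{2t}\int_0^t\log\frac{p-u}{p^2}\,du=\frac12\Bigl(\log\frac qt+1-2q\Bigr)=\frac12\log\frac\theta t .
$$
This is the rate in Theorem 2, and it is positive for every $t<\theta$.

### 6.2 The necessity of monotonicity

Replace the staircase by a $1$-periodic triangle wave with slopes $\pm A$. The activations are then bounded. As above, the signs of the slopes are independent of the weights. So $\mathbf J^{(d)}$ is $A^d$ times a product of i.i.d. Gaussian matrices, and for large $A$ all $w$ singular values grow exponentially. No analogue of the one-quarter law holds for arbitrary activations.

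### 6.3 Other weight distributions

Orthogonal weights with the identity activation keep all directions, so some assumption on the weights is needed. For general independent entries we prove a weaker statement. It covers Bernoulli and uniform weights, as well as any deterministic square initialization with independent noise added to every entry.

**Proposition 2.** *Let $w\ge2$. Let the weight matrices be i.i.d. $w\times w$ matrices whose entries are independent and not constant. There is $\gamma\in(0,1)$, depending only on their distribution, with the following property. For all entrywise monotone activations and biases independent of the weights, and an independent input uniform on $[0,1]^w$,*
$$
\mathbb P\Bigl(|\mathbf z^{(d)}|\le\gamma^{-d/(2w)}\ \text{ and }\ |\det\mathbf J^{(d)}|\ge\gamma^d\Bigr)\le2^{w/2}\gamma^{d/4}.
$$

So, with high probability, either the output explodes exponentially or at least one local empirical variance vanishes exponentially. The proof is in Appendix A.

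## 7 Discussion

For fully connected networks with Gaussian weights, we found the limits of what a monotone activation can do. With suitable biases and a large fixed width, it can keep the kurtosis bounded and the total empirical variance of constant order at every depth. Under a bounded second moment, it cannot keep the local empirical variance in more than about a quarter of the directions. Equivalently, carrying $k$ directions through a very deep network of this kind takes a width of about $4k$. In the staircase networks the surviving directions expand exponentially, so we do not claim that these networks are easy to train.

Following each activation by the normalization $\mathbf z\mapsto\mathbf z/\sqrt{|\mathbf z|^2+\eta}$, with $\eta>0$, does not change Theorems 1 and 2. The norm of its Jacobian is at most the factor by which it scales $\mathbf z$, so both one-layer estimates remain valid.

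Our results have limits. Corollary 1 concerns infinitesimal clusters, not the covariance of a widely spread data set, and it says nothing for widths below 31. The examples of Section 6.1 use biases, which the networks of [11] do not have. Convolutions and skip connections are not covered, nor are non-monotone activations such as GELU. We do not know whether the constant $1/4$ persists for non-Gaussian i.i.d. weights with a smooth density.

## A Proof of Proposition 2

For a map $F:\mathbb R^w\to\mathbb R^w$, define an operator on $L^2(\mathbb R^w)$ by
$$
T_Fh=(h\circ F)\,|\det F'|^{1/2}.
$$
A change of variables shows that $\|T_F\|\le1$ if $F$ is linear, or if $F$ is an entrywise monotone activation with a bias. For a singular linear map, $T_F=0$.

**Lemma 4.** *If $w\ge2$ and $\mathbf W$ has independent, non-constant entries, then $\|\mathbb ET_{\mathbf W}\|<1$.*

*Proof.* Suppose not. Then there are unit vectors $h_n$ such that $a_n=\mathbb ET_{\mathbf W}h_n$ satisfies $\|a_n\|\to1$. Hence
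$$
\mathbb E\|T_{\mathbf W}h_n-a_n\|^2\le1-\|a_n\|^2\to0 .
$$
Project the measures $a_n^2\,d\mathbf x$ and $h_n^2\,d\mathbf x$ radially onto the unit sphere. Along a subsequence, they converge weakly to probability measures $\nu$ and $\tilde\nu$, and $\|T_{\mathbf W}h_n-a_n\|\to0$ almost surely. It follows that, almost surely, $\mathbf W$ is invertible and its action on directions maps $\nu$ to $\tilde\nu$.

With positive probability, two independent copies of $\mathbf W$ differ in every entry. Each entrywise mixture of the two copies is distributed as $\mathbf W$. So there are two matrices that differ in every entry, all of whose mixtures are invertible and map $\nu$ to $\tilde\nu$.

Fix a row index $i$ and take all other rows from the first matrix. Let $\ell_i$ be the line on which those rows vanish. Row $i$ ranges over the vertices $\mathbf v$ of a non-degenerate box, giving matrices $\mathbf W_{\mathbf v}$. We have $\det\mathbf W_{\mathbf v}=\langle\mathbf v,\mathbf c\rangle$, where the cofactor vector $\mathbf c$ spans $\ell_i$.

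Let $\mathbf v,\tilde{\mathbf v}$ be vertices with $\alpha=\det\mathbf W_{\tilde{\mathbf v}}/\det\mathbf W_{\mathbf v}\ne-1$. The matrix $\mathbf B=\mathbf W_{\mathbf v}^{-1}\mathbf W_{\tilde{\mathbf v}}$ preserves $\nu$, and
$$
\mathbf B^j\mathbf x=\mathbf x+(1+\alpha+\dots+\alpha^{j-1})\,\frac{\langle\tilde{\mathbf v}-\mathbf v,\mathbf x\rangle}{\langle\mathbf v,\mathbf c\rangle}\,\mathbf c .
$$
The geometric sum stays away from zero for $j\ge1$. So if $\mathbf x\notin\ell_i$ and $\langle\tilde{\mathbf v}-\mathbf v,\mathbf x\rangle\ne0$, the direction of $\mathbf B^j\mathbf x$ stays away from that of $\mathbf x$. By Poincaré recurrence, $\nu$-almost every $\mathbf x\notin\ell_i$ satisfies
$$
\langle\mathbf v,\mathbf x\rangle=\langle\tilde{\mathbf v},\mathbf x\rangle\quad\text{whenever}\quad\det\mathbf W_{\mathbf v}\ne-\det\mathbf W_{\tilde{\mathbf v}} .
$$

For such an $\mathbf x$, the function $\langle\cdot,\mathbf x\rangle$ takes at most two values on the vertices, one for each sign of the determinant. So $\mathbf x$ has exactly one nonzero coordinate, say the $r$th. Then $\det\mathbf W_{\mathbf v}=-\det\mathbf W_{\tilde{\mathbf v}}$ whenever $v_r\ne\tilde v_r$, and the determinant depends on $v_r$ alone. This makes $\mathbf c$ parallel to $\mathbf x$, contrary to $\mathbf x\notin\ell_i$.

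Hence $\nu$ is carried by $\ell_i$ for every $i$. But $\ell_1$ and $\ell_2$ are spanned by different columns of the inverse of the first matrix, so they meet only at the origin. This is a contradiction. ∎

*Proof of Proposition 2.* Choose $\gamma\in(0,1)$ with $\|\mathbb ET_{\mathbf W}\|\le\gamma$, and condition on the activations and biases. The function $\mathbf x\mapsto\mathbf 1\{|\mathbf z^{(d)}|\le R\}\,|\det\mathbf J^{(d)}|^{1/2}$ is obtained by applying the operators of all layers to the indicator of the ball of radius $R$. By independence of the weight matrices and the Cauchy–Schwarz inequality,
$$
\mathbb E\bigl[\mathbf 1\{|\mathbf z^{(d)}|\le R\}\,|\det\mathbf J^{(d)}|^{1/2}\bigr]\le\gamma^d(2R)^{w/2}.
$$
Take $R=\gamma^{-d/(2w)}$ and apply Markov's inequality at the level $\gamma^{d/2}$. ∎
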